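# Two Directions Suffice: A Short Proof and Sharpening of the Ando–Lee Bound for LSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando and Lee (2001) bounded the angle between the subspace computed by *Latent Semantic Indexing* (LSI) and the subspace that best represents topic-based similarities. We prove their theorem by evaluating one quadratic form on two perpendicular vectors. The proof needs only the singular value decomposition and the definition of canonical angles. Under the original hypothesis it gives a smaller bound, from which the *non-uniformity* factor is absent. A three-term example shows that this bound is sharp.

## 1 Introduction

**Background.** LSI (Deerwester et al., 1990) represents documents by projecting them onto the leading left singular vectors of a term-document matrix. To explain when this works, Ando and Lee (2001) compared the LSI subspace with an *optimum subspace*, in which inner products come closest to the true similarities between documents. Their main result, Theorem 2.2 of their paper, bounds the tangents of the angles between the two subspaces. Its proof rests on the tangent theorem of Davis and Kahan (1970), together with several spectral estimates needed to apply that theorem.

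**Contributions.** We give a short, self-contained proof that uses no perturbation theorem, min–max principle, or residual estimate. We look only at the plane in which the largest angle occurs. There the hypothesis becomes a chain of scalar inequalities, and one division finishes the argument. The resulting bound is stronger than the original, and we show that it cannot be lowered at any level of non-uniformity.

**Notational conventions.** Matrices are bold uppercase letters and vectors are bold lowercase letters. We write $|\mathbf v|$ for Euclidean length, $\|\mathbf M\|_2$ for the largest singular value, and $\mathbf P_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$.

## 2 Analyzing LSI

### 2.1 The optimum subspace

We adopt Ando and Lee's setting. A collection of $n$ documents has a term-document matrix $\mathbf D\in\mathbb R^{m\times n}$. Each document also has a unit vector of topic relevance scores, and the inner products of these vectors form the matrix $\mathbf S$ of *true similarities*. The *optimum subspace* $\mathcal X_{opt}$ minimizes
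$$\|\mathbf S-(\mathbf P_{\mathcal X}\mathbf D)^T(\mathbf P_{\mathcal X}\mathbf D)\|_2$$
over the subspaces $\mathcal X$ of the range of $\mathbf D$, with preference given to smaller dimension. The minimum is denoted $\epsilon_{opt}$, and the dimension of $\mathcal X_{opt}$ is $h\ge1$.

Split $\mathbf D$ into $\widehat{\mathbf D}=\mathbf P_{\mathcal X_{opt}}\mathbf D$ and $\overline{\mathbf D}=\mathbf D-\widehat{\mathbf D}$. Let $\widehat\Delta_{max}$ and $\widehat\Delta_{min}$ be the first and $h$th singular values of $\widehat{\mathbf D}$. Their ratio is Ando and Lee's measure of *non-uniformity*. The remaining quantity in their bound is
$$\widehat\epsilon_{vsm}=\|\overline{\mathbf D}^T\overline{\mathbf D}\|_2=\|\overline{\mathbf D}\|_2^2 .$$
It lies within $\epsilon_{opt}$ of the *input error* $\|\mathbf S-\mathbf D^T\mathbf D\|_2$, by the triangle inequality applied to
$$\overline{\mathbf D}^T\overline{\mathbf D}=(\mathbf S-\widehat{\mathbf D}^T\widehat{\mathbf D})-(\mathbf S-\mathbf D^T\mathbf D).$$

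### 2.2 The singular value decomposition and canonical angles

Let $\mathbf u_1,\dots,\mathbf u_m$ be an orthonormal basis of left singular vectors of $\mathbf D$. Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the corresponding singular values, padded with zeros if necessary. The *LSI subspace* $\mathcal X_{LSI}$ is spanned by the columns of $\mathbf U=[\mathbf u_1\cdots\mathbf u_h]$. The weight that the collection places on a direction $\mathbf v$ is
$$g(\mathbf v)=|\mathbf D^T\mathbf v|^2=\sum_{i=1}^m\sigma_i^2\,(\mathbf u_i^T\mathbf v)^2. \tag{1}$$

Let the columns of $\mathbf B$ be an orthonormal basis of $\mathcal X_{opt}$. The *canonical angles* between the two subspaces are the angles in $[0,\pi/2]$ whose cosines are the singular values of $\mathbf B^T\mathbf U$. They form the diagonal matrix $\Theta(\mathcal X_{LSI},\mathcal X_{opt})$. Thus $\|\tan\Theta\|_2=\tan\theta$, where $\theta$ is the largest of these angles.

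### 2.3 Non-uniformity and LSI

We can now state the results. Complete proofs appear in the appendix. Throughout, put
$$\rho=\sqrt{\widehat\epsilon_{vsm}}\,\big/\,\widehat\Delta_{min}.$$

**Theorem 2.1.** *If $\widehat\Delta_{min}>\sqrt{\widehat\epsilon_{vsm}}$, then*
$$\|\tan\Theta(\mathcal X_{LSI},\mathcal X_{opt})\|_2\;\le\;\rho\;\le\;\frac{\widehat\Delta_{max}}{\widehat\Delta_{min}}\cdot\frac{\rho}{1-\rho^2}.$$

The hypothesis and the rightmost expression are exactly those of Ando and Lee, so this contains their theorem at full strength. The proof does not use the optimality of $\mathcal X_{opt}$, and it applies to any $h$-dimensional subspace in its place.

Intuitively, the plane of the largest angle contains a direction inside $\mathcal X_{opt}$ and a direction perpendicular to $\mathcal X_{opt}$. The first has weight at least $\widehat\Delta_{min}^2$, and the second has weight at most $\widehat\epsilon_{vsm}$. Apart from a common nonnegative term, these two weights are in the ratio $\cos^2\theta:\sin^2\theta$. Hence $\theta$ must be small.

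The next result shows that $\rho$ is the right bound, however large the non-uniformity.

**Theorem 2.2.** *For every $r\in(0,1)$ and every integer $N\ge2$, there are two-topic collections with $\rho=r$ and $\widehat\Delta_{max}/\widehat\Delta_{min}=\sqrt{N/2}$ for which $\|\tan\Theta(\mathcal X_{LSI},\mathcal X_{opt})\|_2$ is arbitrarily close to $r$.*

This is consistent with Ando and Lee's observation that skewed collections are hard for LSI. When the number of documents is fixed, skew tends to reduce $\widehat\Delta_{min}$ and so to increase $\rho$. What Theorem 2.1 adds is that the size of the largest topic carries no separate penalty.

### 2.4 Related work: bounds on subspace angles

Ando and Lee apply the Davis–Kahan tangent theorem to $\mathbf D\mathbf D^T$. To do so, they bound $\sigma_{h+1}$ with a singular value perturbation theorem, separate the spectra of two compressions of $\mathbf D\mathbf D^T$, and estimate a residual matrix. The last step introduces $\widehat\Delta_{max}$. Their appendix outlines this argument and refers to Ando (2001) for the details. We know of no later proof written for their theorem, but it can also be deduced from general results.

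The shortest such deduction we know starts from the inequality $\sigma_h\sin\theta\le\|\overline{\mathbf D}\|_2$. This is a form of Wedin's (1972) sine theorem; see Drineas and Ipsen (2019, Theorem 6) and Dong et al. (2022). The min–max principle gives $\sigma_h\ge\widehat\Delta_{min}$, and converting the sine to a tangent then gives $\tan\theta\le\rho/\sqrt{1-\rho^2}$. That route combines two auxiliary results, each with its own proof, and its bound diverges as $\rho\to1$. In contrast, our proof needs neither result, obtains the tangent directly, and always gives $\theta<\pi/4$. Cai and Zhang (2018, Proposition 1) have another sine bound that is free of $\widehat\Delta_{max}$.

The sharp inequality $\tan\theta\le\rho$ can be extracted from the relative $\tan2\Theta$ theorem of Grubišić et al. (2013, Theorem 4.2), which builds on Motovilov and Selin (2006). One splits $\mathbf D\mathbf D^T$ into block-diagonal and off-diagonal parts, notes that the relative bound of the latter is at most $1$, and passes to a limit in singular cases. Their proof uses sectorial forms and polar decompositions. Our contribution is therefore the elementary argument, and we claim no priority for the inequality as a fact about matrices.

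Finally, the planes associated with canonical angles go back to Jordan (1875). The idea of studying the rotation of an eigenspace inside such a plane comes from Davis (1963) and Davis and Kahan (1970). Their estimates involve the size of a perturbation or residual. Here the nonnegativity of $g$ takes its place, so two values of $g$ are enough.

## 3 Conclusion

We have derived Ando and Lee's theorem from the weights of two perpendicular directions. The same calculation replaces their bound by $\sqrt{\widehat\epsilon_{vsm}}/\widehat\Delta_{min}$, which is sharp within their model of document collections.

## A Appendix

### A.1 Proof of Theorem 2.1

Write $\tau=\widehat\Delta_{min}$, $\epsilon=\widehat\epsilon_{vsm}$, $c=\cos\theta$, and $s=\sin\theta$. We may assume $s>0$.

First, we choose the two directions. Take unit singular vectors $\mathbf p,\mathbf q$ of $\mathbf B^T\mathbf U$ with $\mathbf B^T\mathbf U\mathbf q=c\,\mathbf p$ and $\mathbf U^T\mathbf B\mathbf p=c\,\mathbf q$. Put $\mathbf x=\mathbf B\mathbf p\in\mathcal X_{opt}$ and $\mathbf u=\mathbf U\mathbf q\in\mathcal X_{LSI}$. Then $\mathbf x$ projects onto $\mathcal X_{LSI}$ as $c\,\mathbf u$, and $\mathbf u$ projects onto $\mathcal X_{opt}$ as $c\,\mathbf x$. Hence
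$$\mathbf w=(\mathbf x-c\,\mathbf u)/s\;\perp\;\mathcal X_{LSI}\qquad\text{and}\qquad\mathbf y=(\mathbf u-c\,\mathbf x)/s\;\perp\;\mathcal X_{opt}$$
are unit vectors, and
$$\mathbf x=c\,\mathbf u+s\,\mathbf w,\qquad\mathbf y=s\,\mathbf u-c\,\mathbf w.$$

Next, we compute their weights. In the sum (1), $\mathbf u$ contributes only to the terms $i\le h$, and $\mathbf w$ only to the terms $i>h$. So there are no cross terms, and $g(\mathbf u)\ge\sigma_h^2\ge g(\mathbf w)$. Setting $a=g(\mathbf u)-g(\mathbf w)\ge0$ and $b=g(\mathbf w)\ge0$, we get
$$g(\mathbf x)=c^2g(\mathbf u)+s^2g(\mathbf w)=b+ac^2,\qquad g(\mathbf y)=s^2g(\mathbf u)+c^2g(\mathbf w)=b+as^2.$$

Finally, we apply the hypothesis. Since $\mathbf y\perp\mathcal X_{opt}$, we have $g(\mathbf y)=|\overline{\mathbf D}^T\mathbf y|^2\le\epsilon$. Since $\mathbf x$ lies in $\mathcal X_{opt}$, which is spanned by the first $h$ left singular vectors of $\widehat{\mathbf D}$, we have $g(\mathbf x)=|\widehat{\mathbf D}^T\mathbf x|^2\ge\tau^2$. Therefore
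$$b+as^2\;\le\;\epsilon\;<\;\tau^2\;\le\;b+ac^2.$$
In particular $ac^2\ge\tau^2-b>0$, and so
$$\tan^2\theta=\frac{as^2}{ac^2}\;\le\;\frac{\epsilon-b}{\tau^2-b}\;\le\;\frac{\epsilon}{\tau^2}=\rho^2,$$
where the last inequality is equivalent to $b\epsilon\le b\tau^2$.

The second inequality of the theorem holds because $\widehat\Delta_{max}\ge\widehat\Delta_{min}$ and $0<1-\rho^2\le1$. ∎

### A.2 Proof of Theorem 2.2

This example is not needed for Theorem 2.1. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $0<\phi<\pi/4$. Take $N$ documents relevant only to the first topic, each with term vector $\mathbf e_1$. Add two documents relevant only to the second topic, with term vectors
$$\mathbf e_2+r(\cos\phi\pm\sin\phi)\,\mathbf e_3.$$
The resulting matrix $\mathbf D$ has rank $3$.

Projection onto $\mathcal X=\operatorname{span}(\mathbf e_1,\mathbf e_2)$ reproduces $\mathbf S$ exactly. If projection onto $\mathcal X'$ does so too, then $\mathbf D^T(\mathbf P_{\mathcal X}-\mathbf P_{\mathcal X'})\mathbf D=\mathbf 0$. Since $\mathbf D$ has full row rank, this forces $\mathcal X'=\mathcal X$. Thus $\mathcal X_{opt}=\mathcal X$ and $h=2$.

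Direct computation gives
$$\mathbf D\mathbf D^T=\begin{bmatrix}N&0&0\\0&2&2r\cos\phi\\0&2r\cos\phi&2r^2\end{bmatrix}.$$
Hence $\widehat\Delta_{max}^2=N$, $\widehat\Delta_{min}^2=2$, and $\widehat\epsilon_{vsm}=2r^2$, so that $\rho=r$ for every $\phi$.

As $\phi\to0$, the matrix $\mathbf D\mathbf D^T$ tends to a positive semidefinite matrix of rank $2$ whose range is $\operatorname{span}(\mathbf e_1,\mathbf e_2+r\mathbf e_3)$. The zero eigenvalue of the limit is simple, so $\mathcal X_{LSI}$ converges to this range. The canonical angles between this range and $\mathcal X_{opt}$ are $0$ and $\arctan r$. Therefore $\tan\theta\to r$. ∎
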